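\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}\newcommand{\cZ}{\mathcal Z}\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}\newcommand{\Wd}{\mathsf W}
\newcommand{\oQ}{\overline Q}\newcommand{\uQ}{\underline Q}
\newcommand{\oV}{\overline V}\newcommand{\uV}{\underline V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\UCB}{\texttt{UCB}}\newcommand{\Explore}{\texttt{Explore}}
\DeclareMathOperator{\val}{val}\DeclareMathOperator{\gap}{gap}
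\DeclareMathOperator{\Gap}{Gap}\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Regret}{Regret}

\title{Learning Two-Player Markov Games over Convex Model Classes:\\ Self-Play at the Bandit Regret Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study self-play in zero-sum Markov games with simultaneous moves, where the transition kernel is only known to lie in a convex class. For every such class we determine the minimax duality-gap regret, up to horizon and logarithmic factors. It is given by one quantity, the \emph{leave-one-out width} $\Wd(T)$ of the class. Our algorithm has expected regret $\mathrm{poly}(H,\log(NT))\,(1+\Wd(T))$ in any game with horizon $H$, $N$ joint actions and i.i.d.\ initial states. The bound involves no covering number, eluder dimension or number of states. Conversely, bandit problems built from the same class already force regret $\Omega(\Wd(T)/\log T)$. The players use shared randomness and one bit of memory. At each fixed horizon, Markov policies attain the same rate. We apply the result to kernel, misspecified and shape-constrained models.
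\end{abstract}

\section{Introduction}
Markov games (MGs) are the basic model of reinforcement learning (RL) with several agents \citep{shapley}. In a two-player zero-sum MG both players act at once, and one gains what the other loses. A learner that controls both players is judged by its regret, the sum of the duality gaps of the strategies it plays. With many states, small regret requires a restriction on the dynamics. The literature has treated such restrictions one at a time: linear MGs \citep{xie}, linear mixture MGs \citep{chen}, and classes of low eluder-type dimension \citep{jin,huang}.

\citet{li} extended this program to kernel mixture MGs. They proved an $\tilde O(H^2\Gamma_K\sqrt T)$ regret bound, where $\Gamma_K$ is an effective dimension. They also handled misspecification in total variation, and through it wide neural networks. Bounds of this kind are sufficient conditions. They do not identify the regret of a given class, or say whether the game is harder than a bandit problem over the same class. There is a reason to suspect that it is harder. To verify that a strategy is difficult to exploit, the learner must try out the replies to it, and those replies may themselves have a large duality gap \citep{saha,hait}. We therefore ask:
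\emph{What is the minimax regret of self-play over a given model class, and does simultaneous play over many steps make it larger than for bandits?}

We answer this question for every class that is closed under mixing. Kernel mixture models and their misspecified versions are such classes. Our contributions are the following.
\begin{enumerate}
\item[(i)] We define the leave-one-out width $\Wd(T)$ and give an algorithm whose expected duality gap in every episode $t$ is $\tilde O(H^{11}(1+\Wd(t))/t)$. The main step shows that an exploratory joint action can be made certifiably hard to exploit by mixing in a small amount of another one.
\item[(ii)] We prove a matching $\tilde\Omega(\Wd(T))$ regret lower bound for every convex class, using one player and one decision. Up to horizon and logarithmic factors, zero-sum MGs, MDPs and bandits over a convex class thus have the same worst-case regret.
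\item[(iii)] We obtain the same rate with Markov policies, at the cost of a factor $2^{O(H)}$. We also give classes with regret $\tilde O(\sqrt T)$ and $\tilde\Theta(T^{2/3})$ whose effective dimension or eluder dimension is too large to give any bound.
\end{enumerate}

\paragraph{Notation.}
$\Delta(X)$ is the set of distributions on $X$, and $y_+=\max\{y,0\}$. For a kernel $P$ we write $PV(z)=\sum_xP(x|z)V(x)$. For a matrix $Q$, $\val Q$ is its minimax value and $Q(\pi,\nu)=\pi^\top Q\nu$. The total mass of a nonnegative vector $\sigma$ is $|\sigma|$. Operations on functions are pointwise. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(NT)$.

\section{Related Work}
\paragraph{Online RL with function approximation.}
General guarantees for model-based RL usually multiply an eluder dimension by a log-covering number \citep{russo,ayoub}. The upper and lower bounds given by the decision-estimation coefficient differ by an estimation term \citep{dec}. Our width is a relative of the star number \citep{hanneke}, whose scale-sensitive form was used for bandits by \citet{frsx} and \citet{dec}. For kernel bandits, the $\tilde O(\sqrt{T\gamma_T})$ bound of \citet{valko} is tight for general kernels \citep{ma}. \citet{vakili} asked for the optimal rate in kernel RL, and \citet{hu} determined it for Sobolev kernels.

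\paragraph{Learning two-player MGs.}
\citet{xie} introduced optimism through a coarse correlated equilibrium of upper and lower value estimates, which \citet{chen} and \citet{li} also use. Nearly optimal regret is known for linear mixture MGs \citep{chen} and linear MGs \citep{linmg}. \citet{hait} and \citet{zhang} obtain $t^{-1/2}$ last-iterate rates in unstructured matrix games. We know of no published work that determines the duality-gap regret for general convex classes.

\paragraph{Ideas we borrow.}
Our confidence bounds combine the affine estimators of \citet{juditsky} with the leave-one-out argument of \citet{hlw}. Inverse-gap weighting and the induction over epochs follow \citet{falcon}. Taking small policy updates with fresh on-policy data follows \citet{npg}. Lemma~\ref{lem:protect} extends the equilibrium argument of \citet{xie}, which is essentially its case $\eta=1$. Trigger strategies are standard in repeated games.

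\section{Preliminaries}
\subsection{Two-player Markov games}
A game has a finite state set $\cS$, joint actions $u=(a,b)\in\cU=\mathcal A\times\mathcal B$ with $N=|\cU|\ge2$, and horizon $H\ge2$. The rewards $r_h(x,u)\in[0,1]$ are known, and the transitions are $\PP_h(\cdot|x,u)$. Each episode starts at an independent $x_1\sim\mu$, where $\mu$ may be unknown. The player choosing $a$ maximizes the total reward and the other minimizes it. The minimax values satisfy $Q_h^*=r_h+\PP_hV_{h+1}^*$ and $V_h^*(x)=\val Q_h^*(x,\cdot)$. All value functions vanish at step $H+1$.

\paragraph{Strategies and duality gap.}
A policy may depend on past states and on the past actions of both players. In episode $t$ the learner chooses a \emph{joint strategy}: a random seed shared by the players, and a pair of policies that may read it. Its marginals $\pi^t,\nu^t$ are the strategies obtained when a player draws the seed privately. Let $V^{\pi,\nu}$ be the expected total reward. We define
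\[
\Gap_t=\sup_{\pi}V^{\pi,\nu^t}-\inf_\nu V^{\pi^t,\nu},\qquad \Regret(T)=\sum_{t=1}^T\Gap_t,
\]
where $\pi$ and $\nu$ range over all history-dependent policies. A joint strategy is \emph{Markov} if it draws $u_h$ afresh from a distribution that depends only on $(h,x_h)$. For Markov strategies this is the regret of \citet{xie} and \citet{li}, averaged over the initial state.

For matrices $Q^+\ge Q^-$ and a nonnegative vector $\sigma$ on $\cU$, let
\[
\gap(Q^+,Q^-;\sigma)=\max_{a',b'}\sum_{a,b}\sigma(a,b)\big[Q^+(a',b)-Q^-(a,b')\big].
\]
This function of $\sigma$ is convex and positively homogeneous, and it depends only on the marginals $\sigma_1,\sigma_2$. Its minimum over $\Delta(\cU)$ is $\val Q^+-\val Q^-\ge0$.

\subsection{Function approximation by convex classes}
Let $\cZ$ be a finite set of inputs, and let $\cP$ be a known closed convex set of kernels $P:\cZ\to\Delta(\cS)$. In a \emph{game over $\cP$}, each $(h,x,u)$ either has a known transition law or carries a known label $\zeta_h(x,u)\in\cZ$. In the second case $\PP_h(\cdot|x,u)=P_h^*(\cdot|\zeta_h(x,u))$ for an unknown $P_h^*\in\cP$.

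The kernel mixture MG of \citet{li} has $\cZ=\cS\times\cU$, the identity labeling, and kernels $P(x'|z)=\ip{\phi(x'|z)}{\theta}$ with $\|\theta\|\le B$. For our upper bounds we add to $\cZ$ one input for each known transition, on which all members of $\cP$ agree. We then identify $(x,u)$ with its label.

\section{Algorithm}\label{sec:alg}
The algorithm runs in epochs $m=0,1,\dots$. It uses upper and lower estimates of $Q^*$ to put a price on exploration, and then learns better estimates while keeping the price paid small. Its parameters are
\begin{gather*}
\eta=\frac1{2H},\qquad \kappa=\frac1{4H},\qquad \Lambda=2,\qquad \beta_\ell=\beta=\frac1{96H^4\Lambda},\qquad p=8H\lceil\log_2N\rceil,\\
\alpha=\frac1{2Hp},\qquad K=6Hp,\qquad L_m=\log\big(2H^2K(m+1)N^H2^m\big).
\end{gather*}
It accesses $\cP$ only through a rule $\UCB(V,\cD)$, which turns a sample $\cD$ of transitions into an upper confidence bound on $PV$. Lemma~\ref{lem:ucb} supplies this rule. In epoch $m$ we run it with $L=L_m$.

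\paragraph{Brackets and prices.}
From two estimates $Q_h^\uparrow,Q_h^\downarrow$ we form the \emph{brackets}
\begin{equation}\label{eq:bracket}
\oQ_h=\max\{Q_h^\uparrow,Q_h^\downarrow\},\quad \uQ_h=\min\{Q_h^\uparrow,Q_h^\downarrow\},\quad \oV_h=\val\oQ_h,\quad \uV_h=\val\uQ_h .
\end{equation}
The \emph{safe pair} $(\pi^0,\nu^0)$ plays a maximin strategy of $\uQ_h(x,\cdot)$ and a minimax strategy of $\oQ_h(x,\cdot)$. Write $\bar g_h(x,\sigma)=\gap(\oQ_h(x,\cdot),\uQ_h(x,\cdot);\sigma)$. The \emph{price} of $\sigma\ge0$ is
\begin{equation}\label{eq:price}
c_h(x,\sigma)=\min\big\{\bar g_h(x,(1-\eta)\sigma+\tau):\ \tau\ge0,\ |\tau|=\eta|\sigma|\big\}.
\end{equation}
A good $\sigma$ can have a large $\bar g_h$ merely because some reply to it is poorly estimated. The added mass $\tau$ makes such replies unprofitable, so they need not be estimated well.

Let $\cC_h(x)=\{s\in\mathbb R^{\cU}:\ip\sigma s\le\beta_hc_h(x,\sigma)\text{ for all }\sigma\ge0\}$. This closed convex set contains $0$. By linear programming duality, $c_h(x,\cdot)$ is a maximum of linear functions. Hence
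\begin{equation}\label{eq:support}
\max_{s\in\cC_h(x)}\ip\sigma s=\beta_hc_h(x,\sigma)\qquad(\sigma\ge0).
\end{equation}

\paragraph{Playing a probe.}
Let $\Sigma=\{\sigma\in\mathbb R_+^\cU:|\sigma|\le1\}$. A \emph{probe} assigns to each $(\ell,x)$ a vector $\sigma_\ell(\cdot|x)\in\Sigma$. The missing mass is the probability that exploration stops. With $\tau$ attaining \eqref{eq:price}, define at each $(\ell,x)$ the distribution
\begin{equation}\label{eq:hat}
\hat\sigma=(1-\eta)\sigma+\tau+(1-|\sigma|)\,\pi^0\otimes\nu^0 .
\end{equation}
The seed contains an independent recommendation $(a,b)\sim\hat\sigma$ for each $(\ell,x)$. It also records whether the recommendation came from the first summand of \eqref{eq:hat}. Both players start \emph{active}, and an active player follows its recommendation. It stays active if the recommendation came from the first summand and the opponent also followed it. Otherwise it plays its safe policy for the rest of the episode. An opponent therefore cannot increase the chance of finding the player active at any state.

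\paragraph{Reducing the uncertainty.}
$\Explore(h,V)$ estimates $\PP_hV$ accurately under every probe of low price. It maintains a bound $F_\ell(x,u)$ on the uncertainty that can be reached from $(x,u)$, net of prices, and a corresponding budget $w_\ell(x)$ at each state. The maximum over actions is smoothed by the norm $\|y\|_p=(N^{-1}\sum_u|y(u)|^p)^{1/p}$. As a result, $K$ rounds halve the uncertainty, however large the class is.

\begin{algorithm}[t]
\caption{\texttt{ConvexSelfPlay}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Form brackets \eqref{eq:bracket} from $Q_h^\uparrow=r_h+H-h$ and $Q_h^\downarrow=r_h$.
\FOR{epoch $m=0,1,\dots$}
\STATE Compute prices and the safe pair from the current brackets, and keep them for the whole epoch.
\FOR{$h=H-1,\dots,1$}
\STATE $Q_h^\uparrow\leftarrow r_h+(H-h)\,\Explore\big(h,\oV_{h+1}/(H-h)\big)$
\STATE $Q_h^\downarrow\leftarrow r_h+(H-h)\big[1-\Explore\big(h,1-\uV_{h+1}/(H-h)\big)\big]$
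\STATE Recompute the brackets at step $h$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Explore(h,V)$ in epoch $m$}\label{alg:explore}
\begin{algorithmic}[1]
\STATE Set $F_\ell\equiv1$ and $w_\ell\equiv1$ for $\ell\le h$.
\FOR{stage $j=0,\dots,m$, and $K$ rounds in each stage}
\STATE For each $\ell\le h$ and $x$, let $s_\ell(x,\cdot)$ minimize $\|F_\ell(x,\cdot)/(w_\ell(x)+s)\|_p$ over $s\in\cC_\ell(x)$ with $w_\ell(x)+s>0$.
\STATE Set $\sigma_\ell=\frac1N\big(\frac{F_\ell}{w_\ell+s_\ell}\big)^p\frac{w_\ell}{w_\ell+s_\ell}$ for $\ell\le h$, and $\sigma_\ell=0$ for $\ell>h$.
\FOR{$\ell=h,\dots,1$}
\STATE Run $2^m$ episodes. In each, independently, play the probe $\sigma$ with probability $2^{j-m}$ and the safe pair otherwise. Let $\cD$ be the step-$\ell$ transitions of the probe episodes.
\STATE If $\ell=h$, set $U=\UCB(V,\cD)$, $U'=1-\UCB(1-V,\cD)$ and $f_h=|U-U'|$. Otherwise set $f_\ell=\UCB(D_{\ell+1},\cD)$.
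\STATE $F_\ell'=(1-\alpha)F_\ell+\alpha\min\{F_\ell,f_\ell\}$
\STATE $w_\ell'=w_\ell\max\{1-\alpha,\|F_\ell'/(w_\ell+s_\ell)\|_p\}$ and $D_\ell=(w_\ell'-(1-\alpha)w_\ell)/\alpha$
\ENDFOR
\STATE $(F,w)\leftarrow(F',w')$
\ENDFOR
\RETURN the pointwise minimum of the functions $U$ over all rounds.
\end{algorithmic}
\end{algorithm}

\paragraph{Computation.}
Each step is a finite-dimensional convex problem. For a general class its size depends on $|\cS|$ and on the description of $\cP$. Our results concern statistical complexity only.

\section{Main Results}
We first define the complexity measure. It records how far a backup can move at one input while observations at the other inputs remain nearly unchanged.

\begin{definition}\label{def:width}
The \emph{leave-one-out width} of $\cP$ is
\[
\Wd(T)=\max\sum_{i=1}^n(P_i-P_0)V(z_i).
\]
The maximum is over $n\le T$, one function $V:\cS\to[0,1]$, inputs $z_1,\dots,z_n$ (repetitions allowed), and $P_0,\dots,P_n\in\cP$ such that $\sum_{j\ne i}\KL\big(P_0(\cdot|z_j)\,\|\,P_i(\cdot|z_j)\big)\le1$ for every $i$.
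\end{definition}

The maximum exists by compactness. The width is nondecreasing and at most $T$. Adding inputs with known transitions does not change it. It controls the accuracy of confidence bounds as follows.

\begin{lemma}\label{lem:ucb}
For each $L\ge1$ there is a rule $\UCB$ with the following property. Let $V:\cS\to[0,1]$, $P\in\cP$ and $\rho\in\Delta(\cZ)$. Let $\cD$ consist of $n\ge0$ i.i.d.\ pairs $(z,x')$ with $z\sim\rho$ and $x'\sim P(\cdot|z)$. Then $U=\UCB(V,\cD)$ takes values in $[0,1]$, and
\[
\max_z\EE\big(PV(z)-U(z)\big)_+\le e^{-L},\qquad
\EE\ip{\rho}{|U-PV|}\le\frac{(L+1)\Wd(n+1)}{n+1}+3e^{-L}.
\]
\end{lemma}

We can now state the upper and lower bounds.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C_0$ such that, for every closed convex class $\cP$, every game over $\cP$ and every $t\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\EE\Gap_t\le C_0H^{11}\log^3(Nt)\,\frac{1+\Wd(t)}{t}.
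\]
Consequently, $\EE\Regret(T)=O\big(H^{11}\log^4(NT)\,(1+\Wd(T))\big)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every closed convex class $\cP$ and every $T$, there are a game over $\cP$ and a prior on its unknown kernel with the following property. The game has $H=2$, a fixed initial state, $|\mathcal B|=1$ and $|\mathcal A|\le T+1$. Every learner has
\[
\EE\Gap_t\ge\frac{\Wd(T)}{192\,T(1+\log T)}\quad\text{for all }t\le T+1,
\qquad\text{so}\qquad \EE\Regret(T)\ge\frac{\Wd(T)}{192(1+\log T)} .
\]
\end{theorem}

\begin{remark}
The game in Theorem~\ref{thm:lower} is a bandit problem, and it can be padded to any horizon. Consider games with at most $(T+1)^{k}$ joint actions, for a fixed $k\ge1$. Their worst-case minimax regret is $\Wd(T)$, up to $\mathrm{poly}(H,\log T)$ factors and an additive term of that size. The algorithm needs to know neither $T$ nor $\Wd$.
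\end{remark}

\begin{remark}\label{rem:scope}
The lower bound chooses the rewards and the labeling. It shows that no quantity depending on $\cP$ alone improves on $\Wd$. A particular labeling can be easier, as in the model of \citet{hu}. Also, \citet{li} allow arbitrary initial states. No bound in terms of $\Wd$ can allow them; see Section~\ref{sec:shape}.
\end{remark}

\begin{corollary}[Sample complexity]\label{cor:pac}
The safe pair in force at episode $t$ is a pair of independent Markov policies, and its expected duality gap obeys the bound of Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower}, this rate is optimal up to $\mathrm{poly}(H,\log(Nt))$ factors and the additive $1/t$ term.
\end{corollary}

\section{Markov Policies, Kernels, and Shape Constraints}
Section~\ref{sec:markov} removes the bit of memory. Sections~\ref{sec:kernel} and~\ref{sec:shape} bound the width of specific classes.

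\subsection{Self-play with Markov policies}\label{sec:markov}
Without memory, an opponent can steer toward states where a player explores heavily. We prevent this by protecting the joint action a second time. Define
\begin{equation}\label{eq:G}
G_h(x)=\max_{\sigma\in\Sigma}\big\{\ip{\sigma}{\oQ_h(x,\cdot)-\uQ_h(x,\cdot)}-\kappa\,\bar g_h(x,\sigma)\big\}\ \ge0 .
\end{equation}
The \emph{Markov version} of the algorithm makes three changes.
\begin{enumerate}
\item It uses $\Lambda=10^H$, $\beta=1/(96H^4\Lambda)$ and $\beta_\ell=48^{\ell-H}\beta$.
\item In \eqref{eq:bracket} it sets $\oV_h=\min\{\val\oQ_h+4G_h,\,H-h+1\}$ and $\uV_h=\max\{\val\uQ_h-4G_h,\,0\}$.
\item To play a probe in $\Explore(h,V)$, it uses the safe pair after step $h$. At a step $\ell\le h$ it draws $u$ from $\tilde\sigma=(\hat\sigma+y)/2$. Here $y\in\Delta(\cU)$ minimizes $\gap(Q^+,Q^-;\tilde\sigma)$, where $Q^+=\oQ_\ell+F_\ell/(32\beta_\ell)$ and $Q^-=\uQ_\ell-F_\ell/(32\beta_\ell)$, with the brackets from the start of the epoch.
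\end{enumerate}

\begin{theorem}[Markov policies]\label{thm:markov}
The Markov version plays a Markov joint strategy in every episode. It satisfies the bounds of Theorem~\ref{thm:upper} with $H^{11}$ replaced by $2^{O(H)}$.
\end{theorem}

\subsection{Kernel function approximation and misspecification}\label{sec:kernel}
\begin{proposition}\label{prop:kernel}
Suppose each $V:\cS\to[0,1]$ has a Hilbert-space feature map $\psi_V$ with the following property: for every $P\in\cP$, some $\theta$ with $\|\theta\|\le B$ satisfies $\max_z|PV(z)-\ip{\psi_V(z)}\theta|\le\iota$. For $\lambda>0$ let
\[
\gamma_T=\sup_V\max_{z_1,\dots,z_T}\tfrac12\log\det\big(I+[\ip{\psi_V(z_i)}{\psi_V(z_j)}]_{ij}/\lambda\big).
\]
Then $\Wd(T)\le2(1+B\sqrt\lambda+\iota\sqrt T)\sqrt{2T\gamma_T}+2\iota T$.
\end{proposition}

For kernel mixture models, and for their closed convex $\ell_1$ neighborhoods of radius $\iota$, take $\psi_V(z)=\sum_x\phi(x|z)V(x)$. The effective dimension $\Gamma_K(T,\lambda)$ of \citet{li} is the same supremum, except that each $z_i$ may use its own $V_i:\cS\to[-H,H]$. Thus $\gamma_T\le\Gamma_K(T,\lambda)$. For constant $B$ and $\lambda$ and for $\iota=0$, the regret scales as $\sqrt{T\gamma_T}$, compared with their $\Gamma_K\sqrt T$. This is consistent with the $\Omega(d\sqrt T)$ bound of \citet{chen}, which uses exponentially many actions. The next example shows how far apart the two measures can be.

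\begin{proposition}\label{prop:walsh}
Let $(\varphi_z)_{z\in\cZ}$ be orthogonal $\pm1$-valued functions on $\cS$ with mean zero. Let $\cP$ consist of the kernels $P_\theta(x|z)=(1+\theta_z\varphi_z(x))/|\cS|$ with $\theta\in[-1,1]^\cZ$. This is a kernel mixture model with features $\phi(x|z)=(\mathbf e_0+\varphi_z(x)\mathbf e_z)/|\cS|$. It has $\Gamma_K(T,\lambda)\ge\frac T2\log(1+1/\lambda)$ for all $T\le|\cZ|$, while $\Wd(T)\le\sqrt T$.
\end{proposition}

\subsection{Monotone mixture weights}\label{sec:shape}
Fix known kernels $P^0,P^1$ and a known index $\chi:\cZ\to\mathbb R$. Let $\cP$ consist of the kernels
\[
f(\chi(z))\,P^1(\cdot|z)+\big(1-f(\chi(z))\big)P^0(\cdot|z),\qquad f:\mathbb R\to[0,1]\text{ nondecreasing}.
\]
For instance, $f$ may be the chance of winning a contest as a function of the difference in effort.

\begin{proposition}\label{prop:mono}
This class has $\Wd(T)=O(T^{2/3})$. If $P^0,P^1$ are two distinct point masses and $\chi$ takes at least $T^{1/3}$ values, then $\Wd(T)=\Theta(T^{2/3})$.
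\end{proposition}

In the second case the worst-case regret is $\tilde\Theta(T^{2/3})$ at fixed $H$. Yet the class contains all thresholds, so its eluder dimension is at least the number of index values.

This class also justifies the end of Remark~\ref{rem:scope}. Suppose the initial state determines the index, and the learner chooses between payoffs $f(\chi)$ and $1/2$. With $2^T$ index values, an adversary that bisects toward a random threshold forces regret $T/4$.

\section{Conclusions}
For every convex class of transition kernels, the leave-one-out width gives the minimax duality-gap regret of zero-sum MGs up to horizon and logarithmic factors. Bandits are already the hardest case. Several questions remain. We did not optimize the power of $H$, and we do not know whether Markov policies can achieve a polynomial dependence on it. We also leave open independent play during learning, and general-sum games, where the cancellation in Lemma~\ref{lem:protect} is unavailable.

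\appendix
\section*{Appendix}
Appendix~\ref{app:matrix} proves a lemma on matrix games, and Appendix~\ref{app:explore} analyzes \Explore. Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the lower bound. Appendix~\ref{app:aux} proves Lemma~\ref{lem:ucb} and the three propositions. The two versions of the algorithm are treated together unless stated otherwise.

\section{A Property of Matrix Games}\label{app:matrix}
\begin{lemma}\label{lem:protect}
Let $Q^-\le Q\le Q^+$ be matrices, and let $0\le\kappa<\eta\le1$ be arbitrary. Write $g=\gap(Q,Q;\cdot)$ and $g^\pm=\gap(Q^+,Q^-;\cdot)$. Suppose $\ip\sigma{Q^+-Q^-}\le G+\kappa g^\pm(\sigma)$ for all $\sigma\in\Delta(\cU)$. Then for every $\sigma\in\Delta(\cU)$ there is $y\in\Delta(\cU)$ with
\[
g^\pm\big((1-\eta)\sigma+\eta y\big)\le\frac{\eta(1-\eta)g(\sigma)+G}{\eta-\kappa}.
\]
In particular, taking $\eta=1$ gives $\val Q^+-\val Q^-\le G/(1-\kappa)$.
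\end{lemma}
\begin{proof}
For mixed actions $\pi,\nu$, put $\tilde\pi=(1-\eta)\sigma_1+\eta\pi$ and $\tilde\nu=(1-\eta)\sigma_2+\eta\nu$. Consider the bimatrix game in which $\pi$ maximizes $Q^+(\pi,\tilde\nu)$ and $\nu$ minimizes $Q^-(\tilde\pi,\nu)$. Let $(\pi,\nu)$ be a Nash equilibrium and $y=\pi\otimes\nu$. The distribution $(1-\eta)\sigma+\eta y$ has marginals $\tilde\pi,\tilde\nu$, so the quantity to bound is
\begin{align*}
X=g^\pm(\tilde\pi\otimes\tilde\nu)&=Q^+(\pi,\tilde\nu)-Q^-(\tilde\pi,\nu)\\
&=\big[Q(\pi,\tilde\nu)-Q(\tilde\pi,\nu)\big]+(Q^+-Q)(\pi,\tilde\nu)+(Q-Q^-)(\tilde\pi,\nu).
\end{align*}
In the bracket the terms $\eta Q(\pi,\nu)$ cancel, leaving $(1-\eta)[Q(\pi,\sigma_2)-Q(\sigma_1,\nu)]\le(1-\eta)g(\sigma)$. Since $\pi\le\tilde\pi/\eta$ and $\nu\le\tilde\nu/\eta$, the other two terms sum to at most $(Q^+-Q^-)(\tilde\pi,\tilde\nu)/\eta\le(G+\kappa X)/\eta$. Solving for $X$ proves the claim.
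\end{proof}

\section{Proof of Results for \Explore}\label{app:explore}
For a probe $\sigma$, define its occupancy measures and total price by
\begin{gather*}
d_1^\sigma=\mu,\qquad q_\ell^\sigma(x,u)=d_\ell^\sigma(x)\sigma_\ell(u|x),\qquad \ip{d_{\ell+1}^\sigma}{v}=\ip{q_\ell^\sigma}{\PP_\ell v}\ \text{ for all }v,\\
C(\sigma)=\sum_{\ell,x}d_\ell^\sigma(x)\,c_\ell(x,\sigma_\ell(\cdot|x)).
\end{gather*}
When $\sigma$ is played, the law $\rho_\ell$ of $(x_\ell,u_\ell)$ satisfies $\rho_\ell\ge q_\ell^\sigma/\Lambda$. Indeed, each step loses a factor $1-\eta$ in the version with memory and $(1-\eta)/2$ in the Markov version, and $(1-\eta)^H\ge1/2$.

In every call of \UCB, the target $V$ and the law $\rho_\ell$ are fixed before the sample is drawn. So Lemma~\ref{lem:ucb} applies conditionally on the past and on the sample size $n$. In stage $j$ we have $n\sim\mathrm{Bin}(2^m,2^{j-m})$, which gives $\EE[1/(n+1)]\le2^{-j}$. Therefore
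\begin{equation}\label{eq:onpolicy}
\EE\ip{q_\ell^\sigma}{|\UCB(V,\cD)-\PP_\ell V|}\le\Lambda M_m2^{-j},\qquad M_m=(L_m+1)\Wd(2^m+1)+1 .
\end{equation}
We put $R_m=18H\Lambda M_m$, which is nondecreasing in $m$.

To avoid a union bound over states, we track the failures of the confidence bounds additively. Let $e_\ell^m$ be the sum of $(\PP_\ell V-\UCB(V,\cD))_+$ over all calls at step $\ell$ in epoch $m$, and let $e_\ell^{-1}=0$. Let $\xi_m=N^H\sum_\ell\ip{q_\ell^{\rm unif}}{e_\ell^m}$, where $q^{\rm unif}$ is the occupancy measure of uniform play. Any probe, and any history-dependent play, has occupancy at most $N^Hq_\ell^{\rm unif}$. So the expected sum of $e_\ell^m$ along it is at most $\xi_m$. Epoch $m$ makes at most $2H^2K(m+1)$ calls of \UCB. Lemma~\ref{lem:ucb} and the choice of $L_m$ then give
\begin{equation}\label{eq:xi}
\EE\xi_m\le2^{-m}.
\end{equation}

\begin{lemma}\label{lem:local}
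Algorithm~\ref{alg:explore} is well defined. Fix $\ell\le h$ and $x$, and drop them from $F,w,c,\sigma,f,D$.
\begin{enumerate}
\item[(a)] At all times, $\ip{\sigma'}F\le2^{1/H}(w|\sigma'|+\beta_\ell c(\sigma'))$ for every $\sigma'\ge0$.
\item[(b)] In every round, $w|\sigma|+\beta_\ell c(\sigma)\le w$. In particular $\sigma\in\Sigma$.
\item[(c)] In every round, $0\le D\le w\le1$ and $D\le2^{1/H}(\ip\sigma f+w/p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We maintain the invariant that $F>0$, $0<w\le1$, and some feasible $s$ has $\|F/(w+s)\|_p\le1$. Initially $s=0$ works. The feasible set is bounded, and the objective diverges as any $w+s(u)\downarrow0$. So the minimizer $s$ exists, and $y=F/(w+s)$ has $\|y\|_p\le1$. Since $F'\le F$, the ratio $\theta=w'/w$ lies in $[1-\alpha,1]$. Hence $0\le D\le w$. Also $\theta s\in\cC_\ell(x)$, and $\|F'/(w'+\theta s)\|_p=\|F'/(w+s)\|_p/\theta\le1$. This restores the invariant.

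(a) The invariant gives $F\le N^{1/p}(w+s)\le2^{1/H}(w+s)$ for some $s\in\cC_\ell(x)$.

(b) The gradient of $s\mapsto\|F/(w+s)\|_p^p$ at the minimizer is $-p\sigma/w$. So $s$ maximizes $\ip\sigma\cdot$ over $\cC_\ell(x)$. By \eqref{eq:support}, $w|\sigma|+\beta_\ell c(\sigma)=\ip\sigma{w+s}=w\|y\|_p^p\le w$.

(c) If $\theta=1-\alpha$ then $D=0$. Otherwise $\theta=\|(1-\alpha)y+\alpha v\|_p$, where $v=\min\{F,f\}/(w+s)\le y$. We also have $\theta=1-\alpha+\alpha D/w$. Convexity of the $p$th power gives both inequalities in
\[
(1-\alpha)^p+p(1-\alpha)^{p-1}\frac{\alpha D}w\ \le\ \theta^p\ \le\ (1-\alpha)^p+\frac{\alpha p}N\sum_uy(u)^{p-1}v(u).
\]
Since $(1-\alpha)^{pH}\ge1/2$, we have $(1-\alpha)^{1-p}\le2^{1/H}$. Young's inequality gives $y^{p-1}\le y^p+1/p$. Finally, $N^{-1}\sum y^pv\le\ip\sigma f/w$ and $N^{-1}\sum v\le\|y\|_p\le1$. Together these prove (c).
\end{proof}

\begin{lemma}\label{lem:explore}
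Consider a call $\Explore(h,V)$ in epoch $m$, with output $\hat U$.
\begin{enumerate}
\item[(a)] At all times $\PP_\ell w_{\ell+1}\le F_\ell+e_\ell^m$ for $\ell<h$. The probe of each round satisfies $\ip{d_\ell^\sigma}{w_\ell}\le2(\ip\mu{w_1}+\xi_m)$ for $\ell\le h$.
\item[(b)] Throughout stage $j$, $\EE\ip\mu{w_1}\le2R_m2^{-j}$. At the end of the stage, $\EE\ip\mu{w_1}\le R_m2^{-j}$.
\item[(c)] We have $\PP_hV-\hat U\le e_h^m$. There is a random $Y\ge0$ with $\EE Y\le3R_m2^{-m}$ such that, simultaneously for all probes $\sigma'$,
\[
\ip{q_h^{\sigma'}}{|\hat U-\PP_hV|}\le Y+2\beta C(\sigma').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first inequality holds initially. Suppose it holds before a round. Then $\PP_\ell D_{\ell+1}\le\PP_\ell w_{\ell+1}\le F_\ell+e_\ell^m$. Also $\PP_\ell D_{\ell+1}\le f_\ell+e_\ell^m$ by the definition of $e_\ell^m$. Hence
\[
\PP_\ell w_{\ell+1}'=(1-\alpha)\PP_\ell w_{\ell+1}+\alpha\PP_\ell D_{\ell+1}\le F_\ell'+e_\ell^m .
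\]
For the probe of the round, Lemma~\ref{lem:local}(a,b) gives $\ip{q_\ell^\sigma}{F_\ell}\le2^{1/H}\ip{d_\ell^\sigma}{w_\ell}$. So $\ip{d_{\ell+1}^\sigma}{w_{\ell+1}}\le2^{1/H}\ip{d_\ell^\sigma}{w_\ell}+\ip{q_\ell^\sigma}{e_\ell^m}$. Iterating proves (a).

(b) Fix a round of stage $j$. Let $A$ and $A'$ be the values of $\EE\ip\mu{w_1}$ before and after it. Put $\delta_\ell=\EE\ip{d_\ell^\sigma}{D_\ell}$ and $\delta_{h+1}=0$. By \eqref{eq:onpolicy}, applied twice when $\ell=h$, we have $\EE\ip{q_\ell^\sigma}{f_\ell}\le\delta_{\ell+1}+2\Lambda M_m2^{-j}$. Lemma~\ref{lem:local}(c), part (a) and \eqref{eq:xi} give
\[
\delta_\ell\le2^{1/H}\Big(\delta_{\ell+1}+2\Lambda M_m2^{-j}+\frac{2(A+2^{-m})}p\Big).
\]
Since $p\ge8H$, it follows that $\delta_1\le4H\Lambda M_m2^{-j}+(A+2^{-m})/2$. Therefore
\[
A'=(1-\alpha)A+\alpha\delta_1\le\Big(1-\frac\alpha2\Big)A+\frac\alpha2\cdot\frac{R_m2^{-j}}2 .
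\]
Note that $(1-\alpha/2)^K\le e^{-3/2}<1/4$. So a stage that starts with $A\le2R_m2^{-j}$ keeps this bound and ends with $A\le R_m2^{-j}$. Stage $0$ starts with $A=1$, and (b) follows by induction.

(c) The first claim follows from the definition of $e_h^m$. In every round, $U-\PP_hV\le f_h+(U'-\PP_hV)_+\le f_h+e_h^m$. The final $F_h$ is at least the minimum of $f_h$ over all rounds, because $f_h\le1$ and $F_h'\ge\min\{F_h,f_h\}$. So $|\hat U-\PP_hV|\le F_h+e_h^m$.

Using the final $F$ and $w$, put $A_\ell=\ip{d_\ell^{\sigma'}}{w_\ell}$ for $\ell\le h$ and $A_{h+1}=\ip{q_h^{\sigma'}}{F_h+e_h^m}$. Part (a), Lemma~\ref{lem:local}(a) and $\beta_\ell\le\beta$ give
\[
A_{\ell+1}\le2^{1/H}\Big(A_\ell+\beta\sum_xd_\ell^{\sigma'}(x)c_\ell(x,\sigma_\ell'(\cdot|x))\Big)+\ip{q_\ell^{\sigma'}}{e_\ell^m}.
\]
Hence $A_{h+1}\le Y+2\beta C(\sigma')$ with $Y=2\ip\mu{w_1}+2\xi_m$. Part (b) and \eqref{eq:xi} bound $\EE Y$.
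\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}
Fix an epoch $m$. Brackets here are those at its start. By Lemma~\ref{lem:explore}(c), or by the initialization if $m=0$,
\begin{equation}\label{eq:valid}
r_h+\PP_h\oV_{h+1}\le\oQ_h+He_h^{m-1},\qquad r_h+\PP_h\uV_{h+1}\ge\uQ_h-He_h^{m-1}.
\end{equation}
In both versions, $0\le\uV_h\le\val\uQ_h\le\val\oQ_h\le\oV_h\le H-h+1$.

\subsection{The duality gap of one episode}
\begin{lemma}\label{lem:play}
Let $S_m=\ip\mu{\oV_1-\uV_1}+2H\xi_{m-1}$. The safe pair has duality gap at most $S_m$. A probe played by \Explore\ has duality gap at most $S_m+\frac{2H}{\beta_1}(\ip\mu{w_1}+\xi_m)$.
\end{lemma}
\begin{proof}
Telescoping and \eqref{eq:valid} show that any strategies $\pi,\nu$ satisfy
\begin{equation}\label{eq:tele}
V^{\pi,\nu}\le\ip\mu{\oV_1}+\sum_\ell\EE^{\pi,\nu}\big[\oQ_\ell(x_\ell,u_\ell)-\oV_\ell(x_\ell)\big]+H\xi_{m-1}.
\end{equation}
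For $\nu=\nu^0$ each summand is nonpositive. The symmetric bound for $\pi^0$ completes the first claim.

Now consider a probe in $\Explore(h,V)$. At each step $\ell\le h$, subadditivity of $\bar g_\ell$ and Lemma~\ref{lem:local}(b) give
\begin{equation}\label{eq:ghat}
\bar g_\ell(x,\hat\sigma)\le\val\oQ_\ell-\val\uQ_\ell+w_\ell/\beta_\ell .
\end{equation}

\emph{Version with memory.} Let $\nu$ be the min-player's marginal, and let $\pi$ be any policy. The recommendation at $(\ell,x)$ is independent of the past and of the action chosen by $\pi$. The min-player stays active only if the recommendation comes from the first summand of \eqref{eq:hat} and is the joint action actually played. By induction on $\ell$,
\[
\Pr(x_\ell=x\text{ and the min-player is active at step }\ell)\le d_\ell^\sigma(x).
\]
When the min-player is inactive, or when $\ell>h$, the summand in \eqref{eq:tele} has nonpositive conditional mean. Otherwise its conditional mean is at most $\max_{a'}\oQ_\ell(x,a',\hat\sigma_2)-\val\oQ_\ell(x,\cdot)$, which is nonnegative. Add the symmetric bound for the max-player and apply \eqref{eq:ghat}. The gap is then at most $S_m+\beta^{-1}\sum_{\ell\le h}\ip{d_\ell^\sigma}{w_\ell}$. Lemma~\ref{lem:explore}(a) finishes this case.

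\emph{Markov version.} Fix $\ell\le h$ and $x$, and write $g^\pm=\gap(Q^+,Q^-;\cdot)$. Taking $\tau=\eta\sigma$ in \eqref{eq:price} shows that $c_\ell\le\bar g_\ell\le g^\pm$. By \eqref{eq:G}, Lemma~\ref{lem:local}(a) and $\kappa\le1/8$, every $\sigma'\in\Delta(\cU)$ satisfies
\[
\ip{\sigma'}{Q^+-Q^-}\le G_\ell+\frac{w_\ell}{8\beta_\ell}+\frac14g^\pm(\sigma').
\]
Apply Lemma~\ref{lem:protect} to $\hat\sigma$, with $Q=\oQ_\ell$ and with $(1/4,1/2)$ in place of $(\kappa,\eta)$. Together with \eqref{eq:ghat} it gives
\[
g^\pm(\tilde\sigma)\le\val\oQ_\ell-\val\uQ_\ell+4G_\ell+\vartheta_\ell w_\ell,\qquad\vartheta_\ell=\frac3{2\beta_\ell}.
\]
Since $\min_{b'}Q^-(\tilde\sigma_1,b')\le\val\uQ_\ell$, we get
\begin{equation}\label{eq:mk}
\max_{a'}Q^+(a',\tilde\sigma_2)\le\val\oQ_\ell+4G_\ell+\vartheta_\ell w_\ell .
\end{equation}

Set $w_\ell=0$ for $\ell>h$. Let $X_\ell(x)$ be the largest expected sum of $He^{m-1}+\vartheta_1e^m$ from $(\ell,x)$ onward, over all joint play. Let $V_\ell^{*,\nu}$ be the best-response value against the Markov policy $\nu$. We show by backward induction that $V_\ell^{*,\nu}\le\oV_\ell+\vartheta_\ell w_\ell+X_\ell$.

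For $\ell>h$ this follows from \eqref{eq:valid} and the choice of $\nu^0$. For $\ell\le h$, note that $\vartheta_{\ell+1}=1/(32\beta_\ell)$. So \eqref{eq:valid} and Lemma~\ref{lem:explore}(a) give $r_\ell+\PP_\ell V_{\ell+1}^{*,\nu}\le Q^++X_\ell(x)$. Now \eqref{eq:mk} and the trivial bound $V_\ell^{*,\nu}\le H-\ell+1$ complete the induction.

Finally, $\ip\mu{X_1}\le H\xi_{m-1}+\vartheta_1\xi_m$. Adding the symmetric bound and using $2\vartheta_1\le2H/\beta_1$ proves the claim.
\end{proof}

\subsection{Prices and true gaps}
Define the true local gap, its total along a probe, and the estimation error:
\begin{gather*}
g_h(x,\sigma)=\gap(Q_h^*(x,\cdot),Q_h^*(x,\cdot);\sigma),\qquad C^*(\sigma)=\sum_{h,x}d_h^\sigma(x)\,g_h(x,\sigma_h(\cdot|x)),\\
\varepsilon_h=|Q_h^\uparrow-r_h-\PP_h\oV_{h+1}|+|Q_h^\downarrow-r_h-\PP_h\uV_{h+1}|.
\end{gather*}
With $Z_{H+1}=J_{H+1}=0$, let
\begin{align*}
Z_h(x)&=\max_u\,(He_h^{m-1}+\PP_hZ_{h+1})(x,u),\\
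J_h(x)&=Z_h(x)+\max_{\sigma\in\Sigma}\Big\{\ip\sigma{(\varepsilon_h+\PP_hJ_{h+1})(x,\cdot)}-\frac\kappa\Lambda g_h(x,\sigma)\Big\}.
\end{align*}
Then $J_h\ge Z_h\ge0$. Our potential is $I_m=\ip\mu{J_1}$. Every probe has $\ip{d_h^\sigma}{Z_h}\le\ip\mu{Z_1}\le H\xi_{m-1}$. Unrolling the recursion for $J$ along its maximizers therefore gives
\begin{equation}\label{eq:I}
I_m\le H^2\xi_{m-1}+\max_\sigma\Big\{\sum_h\ip{q_h^\sigma}{\varepsilon_h}-\frac\kappa\Lambda C^*(\sigma)\Big\}.
\end{equation}

\begin{lemma}\label{lem:sound}
We have $\ip\mu{\oV_1-\uV_1}\le\Lambda I_m$. Every probe satisfies $C(\sigma)\le3HC^*(\sigma)+6H^2\Lambda I_m$.
\end{lemma}
\begin{proof}
Backward induction with \eqref{eq:valid} gives $\uQ_h-Z_h\le Q_h^*\le\oQ_h+Z_h$. In particular $g_h\le\bar g_h+2Z_h$ on $\Sigma$.

Define $G_h$ by \eqref{eq:G} in both versions. By Lemma~\ref{lem:protect}, $\val\oQ_h-\val\uQ_h\le G_h/(1-\kappa)$. We have $1/(1-\kappa)\le2^{1/H}$ and $1/(1-\kappa)+8\le10$. Hence, in both versions,
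\begin{equation}\label{eq:VG}
\oV_h-\uV_h\le\Lambda^{1/H}G_h .
\end{equation}

We claim that $G_h\le\Lambda^{(H-h)/H}J_h$. Assume this at step $h+1$; nothing is needed when $h=H$. By \eqref{eq:VG},
\[
\oQ_h-\uQ_h\le\varepsilon_h+\PP_h(\oV_{h+1}-\uV_{h+1})\le\Lambda^{(H-h)/H}(\varepsilon_h+\PP_hJ_{h+1}).
\]
Substitute this and $-\kappa\bar g_h\le-\kappa g_h+2\kappa Z_h$ into \eqref{eq:G}. The claim follows because $2\kappa\le1\le\Lambda^{(H-h)/H}\le\Lambda$ and $g_h\ge0$. With \eqref{eq:VG} at $h=1$, it proves the first statement.

Let $Q$ be the entrywise projection of $Q_h^*(x,\cdot)$ onto $[\uQ_h,\oQ_h]$, so that $|Q-Q_h^*|\le Z_h$. Apply Lemma~\ref{lem:protect} with $\eta=2\kappa$ and use homogeneity. For $\sigma\in\Sigma$ this gives
\[
c_h(x,\sigma)\le2g_h(x,\sigma)+4Z_h(x)+G_h(x)/\kappa\le2g_h(x,\sigma)+6H\Lambda J_h(x).
\]
By definition, $\ip\sigma{\PP_hJ_{h+1}}\le J_h+\frac\kappa\Lambda g_h$ at every state. So $\ip{d_h^\sigma}{J_h}\le I_m+\frac\kappa\Lambda C^*(\sigma)$. Summing over $h$ gives $C(\sigma)\le(2+3H/2)C^*(\sigma)+6H^2\Lambda I_m$, and $2+3H/2\le3H$.
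\end{proof}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:markov} and Corollary~\ref{cor:pac}}
Epoch $m$ makes fewer than $2H$ calls of \Explore. Let $\varepsilon_h'$ be the errors of the estimates it produces. Sum Lemma~\ref{lem:explore}(c) over the calls, and then use Lemma~\ref{lem:sound} and the value of $\beta$. For every probe,
\[
\sum_h\ip{q_h^\sigma}{\varepsilon_h'}\le H\sum_{\rm calls}Y+4H^2\beta C(\sigma)\le H\sum_{\rm calls}Y+\frac{C^*(\sigma)}{8H\Lambda}+\frac{I_m}4 .
\]
The function $C^*$ is the same in all epochs, and $1/(8H)\le\kappa$. So \eqref{eq:I} for epoch $m+1$, together with \eqref{eq:xi}, gives
\[
\EE I_{m+1}\le7H^2R_m2^{-m}+\tfrac14\EE I_m .
\]
Since $I_0\le2H^2$, induction yields $\EE I_m\le28H^2R_m2^{-m}$. By Lemma~\ref{lem:sound}, $\EE S_m\le(28H^2\Lambda R_m+4H)2^{-m}$.

The schedule of epochs, stages and rounds is deterministic. Suppose episode $t$ lies in stage $j$ of a call in epoch $m$. It is a probe episode with probability $2^{j-m}$, independently of the current $w_1$. Lemmas~\ref{lem:play} and~\ref{lem:explore}(b) give
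\[
\EE\Gap_t\le\EE S_m+\frac{2H}{\beta_1}\big(2^{j-m}\cdot2R_m2^{-j}+2^{-m}\big)=O\Big(\frac{H}{\beta_1}R_m2^{-m}\Big).
\]

Epoch $i$ has between $2^{i+1}$ and $2H^2K(i+1)2^i$ episodes. Hence $t\le4H^2K(m+1)2^m$, and $t\ge2^m+1$ when $m\ge1$. For $m=0$ we use $\Wd(2)\le2$. It follows that
\[
2^{-m}=O\big(H^4\log^2(Nt)/t\big),\qquad R_m=O\big(\Lambda H^2\log(Nt)(1+\Wd(t))\big).
\]
So $\EE\Gap_t=O\big(\Lambda\beta_1^{-1}H^7\log^3(Nt)(1+\Wd(t))/t\big)$. The factor $\Lambda/\beta_1$ is $O(H^4)$ in the version with memory and $2^{O(H)}$ in the Markov version. Summing over $t$ gives the regret bounds. The bound on $\EE S_m$ gives Corollary~\ref{cor:pac}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Assume $\Wd(T)>0$, and take a maximizer in Definition~\ref{def:width}. Order the indices so that $\delta_i=(P_i-P_0)V(z_i)$ is nonincreasing. Since $\sum_{i\le T}1/i\le1+\log T$, some $k$ satisfies $k\delta_k\ge\Wd(T)/(1+\log T)$. Put $\theta=k/(24T)$ and $\epsilon=\theta\delta_k$. For $i,j\le k$ let
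\[
P_i'=(1-\theta)P_0+\theta P_i\in\cP,\qquad K_{ij}=\KL\big(P_0(\cdot|z_j)\,\|\,P_i'(\cdot|z_j)\big).
\]
Convexity of the divergence gives $\sum_{j\ne i}K_{ij}\le\theta$. Also $K_{ii}\le-\log(1-\theta)\le2\theta$. So the set $\mathcal J=\{j\le k:\sum_iK_{ij}\le6\theta\}$ has at least $k/2$ elements.

Let $\mathcal A=\mathcal J\cup\{0\}$, and let the reward at step $2$ be $V(x_2)$. At step $1$, action $j\in\mathcal J$ has label $z_j$ and reward $1-P_0V(z_j)$. Action $0$ moves to a known maximizer $x^\circ$ of $V$ and has reward $1+\epsilon/2-V(x^\circ)$. This reward lies in $[0,1]$ because $\epsilon\le V(x^\circ)\le1$.

Action $0$ always has value $1+\epsilon/2$. Under $P_0$ the other actions have value $1$. Under $P_i'$, action $i$ has value at least $1+\epsilon$. Let $\omega_t$ be the probability that $\pi^t$ chooses action $0$. Then $\Gap_t=\epsilon(1-\omega_t)/2$ under $P_0$, and $\Gap_t\ge\epsilon\omega_t/2$ under $P_i'$ for $i\in\mathcal J$.

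Let the prior put mass $1/2$ on $P_0$ and spread the rest uniformly over $\{P_i':i\in\mathcal J\}$. Compare the laws of the first $t-1\le T$ episodes under $P_0$ and $P_i'$. By the chain rule, their divergence averaged over $i\in\mathcal J$ is at most $6\theta T/|\mathcal J|\le1/2$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/2$. Hence $\EE\Gap_t\ge\frac\epsilon4(1-\frac12)=k\delta_k/(192T)$.\qed

\section{Proof of Auxiliary Results}\label{app:aux}
\subsection{Proof of Lemma~\ref{lem:ucb}}
Put $k=n+1$, and fix $V$ and a tuple $(z_1,\dots,z_k)$. For functions $f_{ij}:\cS\to\mathbb R$ and numbers $\gamma_i\in(0,1]$, define
\begin{gather*}
\Psi_i(P)=PV(z_i)+\gamma_i\sum_{j\ne i}\log\big(Pe^{-f_{ij}/\gamma_i}\big)(z_j),\\
\Phi=\sum_{i=1}^k\Big[\Psi_i(P_i)+\gamma_iL+\sum_{j\ne i}P_0f_{ij}(z_j)-P_0V(z_i)\Big].
\end{gather*}
The function $\Phi$ is continuous. It is convex in $(f,\gamma)$, since perspectives of log-sum-exp functions are convex. It is concave in $(P_0,\dots,P_k)$, which ranges over the compact convex set $\cP^{k+1}$. Under these conditions the minimax theorem of \citet{sion} states that $\inf_{f,\gamma}\max_{P_0,\dots,P_k}\Phi=\sup_{P_0,\dots,P_k}\inf_{f,\gamma}\Phi$.

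Fix $P_0,\dots,P_k$. Let $\delta_i=(P_i-P_0)V(z_i)$ and $K_i=\sum_{j\ne i}\KL(P_0(\cdot|z_j)\|P_i(\cdot|z_j))$. The identity $\KL(q\|q')=\sup_v\{\ip qv-\log\ip{q'}{e^v}\}$ gives
\[
\inf_{f,\gamma}\Phi=\sum_i\inf_{\gamma_i\in(0,1]}\big[\delta_i+\gamma_i(L-K_i)\big].
\]
If $K_i>L+1$, the $i$th term is at most $0$, and we set $P_i'=P_0$. Otherwise it is at most $\delta_i$, and we set $P_i'=P_0+(P_i-P_0)/(L+1)$. By convexity, the kernels $P_i'$ are feasible in Definition~\ref{def:width}. So the sum is at most $(L+1)\Wd(k)$. We can therefore fix $(f,\gamma)$, depending only on $V$ and the tuple, with $\max\Phi\le(L+1)\Wd(k)+ke^{-L}$.

Given independent $x_j'\sim P(\cdot|z_j)$, set
\[
U_i=\sum_{j\ne i}f_{ij}(x_j')+\gamma_iL+\max_{P'\in\cP}\Psi_i(P').
\]
This does not use $x_i'$. Bounding the maximum below by $\Psi_i(P)$ shows that $\EE e^{(PV(z_i)-U_i)/\gamma_i}\le e^{-L}$. Since $y_+\le e^{y/\gamma_i}$, we get $\EE(PV(z_i)-U_i)_+\le e^{-L}$. Also, $\sum_i\EE[U_i-PV(z_i)]$ is the maximum of $\Phi$ over $P_1,\dots,P_k$ with $P_0=P$. Using $|y|=y+2(-y)_+$, we obtain
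\begin{equation}\label{eq:loo}
\frac1k\sum_i\EE|U_i-PV(z_i)|\le\frac{(L+1)\Wd(k)}k+3e^{-L}.
\end{equation}

To define $U(z)$, insert $z$ at position $i$ in the list of the $n$ sampled inputs. Compute $U_i$ for that tuple, clip it to $[0,1]$, and average over $i=1,\dots,k$. Clipping and averaging preserve the first bound of the lemma. If $z\sim\rho$, the tuple has law $\rho^{\otimes k}$ for each $i$. So averaging \eqref{eq:loo} over tuples gives the second bound.\qed

\subsection{Proof of Propositions~\ref{prop:kernel}, \ref{prop:walsh} and~\ref{prop:mono}}
For each upper bound, fix a feasible choice in Definition~\ref{def:width}. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\sum_{j\ne i}\mathrm{TV}\big(P_0(\cdot|z_j),P_i(\cdot|z_j)\big)^2\le\tfrac12\qquad\text{for every }i.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $\psi_j=\psi_V(z_j)$ and $A=\lambda I+\sum_j\psi_j\psi_j^\top$. The function $v=(P_i-P_0)V$ is within $2\iota$ of $\ip{\psi_V}\theta$ for some $\|\theta\|\le2B$. By \eqref{eq:pinsker}, $\sum_jv(z_j)^2\le3/2$. So $\|\theta\|_A\le2(1+B\sqrt\lambda+\iota\sqrt T)$, and $v(z_i)\le\|\theta\|_A\|\psi_i\|_{A^{-1}}+2\iota$. If $\lambda_l$ are the eigenvalues of the Gram matrix, then
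\[
\sum_i\|\psi_i\|_{A^{-1}}^2=\sum_l\frac{\lambda_l}{\lambda+\lambda_l}\le\sum_l\log(1+\lambda_l/\lambda)\le2\gamma_T .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walsh}]
Distinct inputs $z_i$ with $V_i=\varphi_{z_i}$ give the identity Gram matrix, which proves the bound on $\Gamma_K$.

For the width, let $\hat V_z=|\cS|^{-1}\sum_xV(x)\varphi_z(x)$. Bessel's inequality, applied to $V-1/2$, gives $\sum_z\hat V_z^2\le1/4$. At input $z$, the total variation distance between $P_\theta$ and $P_{\theta'}$ is $|\theta_z-\theta_z'|/2$. Suppose $z=z_i$ occurs $n_z$ times. By \eqref{eq:pinsker}, the parameters of $P_i$ and $P_0$ at $z$ differ by at most $\min\{2,\sqrt{2/(n_z-1)}\}\le2/\sqrt{n_z}$. So $\Wd(T)\le\sum_z2\sqrt{n_z}\,|\hat V_z|\le\sqrt T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $f_i$ be the weight function of $P_i$. Put $\chi_j=\chi(z_j)$ and $\delta_j=\mathrm{TV}(P^0(\cdot|z_j),P^1(\cdot|z_j))$. The distance between $P_i$ and $P_0$ at $z_j$ is $\delta_j|f_i-f_0|(\chi_j)$. So term $i$ of the width is at most $\delta_i|f_i-f_0|(\chi_i)$.

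Fix an integer $r\ge1$. For $k\ge0$, consider the group of indices with $\delta_j\in(2^{-k-1},2^{-k}]$, numbered in increasing order of $\chi_j$. Suppose $i$ has $r$ predecessors and $r$ successors in its group. By \eqref{eq:pinsker}, on each side one of the $r$ nearest indices has $\delta_j|f_i-f_0|(\chi_j)\le(2r)^{-1/2}$. Monotonicity then gives
\[
\delta_i|f_i-f_0|(\chi_i)\le2^{-k}\big(f_0(\chi_{i+r})-f_0(\chi_{i-r})\big)+\sqrt{2/r}.
\]
Over the group, the first terms telescope to at most $2r\,2^{-k}$. There are at most $2r$ other indices in the group, and they contribute at most $2r\,2^{-k}$. Summing over $k$ gives $\Wd(T)\le8r+T\sqrt{2/r}$. Take $r=\lceil T^{2/3}\rceil$.

For the lower bound, take $k=\lfloor T^{1/3}\rfloor$ inputs with distinct indices, and repeat each $k^2$ times. Let $f_0$ equal $1/4+l/(4k)$ at the $l$th smallest of these indices. Obtain $f_i$ by raising the value at $\chi_i$ by $1/(4k)$, and extend all these functions monotonically to $\mathbb R$. The values at the chosen indices lie in $[1/4,3/4]$. So each copy of $z_i$ contributes divergence at most $1/(3k^2)$, and the other inputs contribute none. Taking $V$ to be the indicator of the atom of $P^1$ gives $\Wd(T)\ge k^2/4$.
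\end{proof}

\end{document}
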